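# Choosing the Privacy Budget for Skewed Bisimilarity Distances Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skewed bisimilarity distance $bd_\alpha$ of Chistikov, Murawski and Purser gives a $\delta$ for which two states of a labelled Markov chain are $\epsilon,\delta$-differentially private, where $\alpha=e^\epsilon$. It was stated to be anti-monotone in $\alpha$, which would allow the best $\epsilon$ to be located by bisection. We show that it is not: the distance can alternate exponentially often between zero and values of at least $\gamma$, for an absolute constant $\gamma>0$. For every fixed rational $\delta\in[0,1)$, deciding whether $bd_\alpha\le\delta$ for some $\alpha$ is NP-complete, and it is NP-hard to approximate $\inf_\alpha bd_\alpha$ within $\gamma/3$. The same holds for the tighter asymmetric distance.

## 1 Introduction

Differential privacy has two parameters, the budget $\epsilon$ and the additive error $\delta$. For labelled Markov chains, the best $\delta$ for a given $\epsilon$ is not computable. Chistikov, Murawski and Purser [7] therefore introduced an upper bound $bd_\alpha$, with $\alpha=e^\epsilon$, and placed its threshold problem in NP. They later gave a tighter, asymmetric bound $ld_\alpha$ [8].

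Often it is $\delta$ that is prescribed, for instance $\delta=0$, and one wants a budget that the method certifies. The true $\delta$ never increases with $\epsilon$, and [7, Section 4] states without proof that the same holds for $bd_\alpha$. The certified budgets would then form a half-line.

We refute this statement with a chain of eight states. We then show that, unless P = NP, no efficient search for a certified budget exists. It is NP-hard to distinguish chains in which $bd_\alpha$ vanishes for some $\alpha\in[4,6]$ from chains in which even $ld_\alpha$ is at least an absolute constant $\gamma>0$ for every $\alpha\ge1$ (Theorem 1). The same construction makes both distances oscillate exponentially often, with amplitude at least $\gamma$ (Theorem 2). Finally, the existence of a certified budget is NP-complete (Theorem 3).

These results concern the choice of $\alpha$, and give no lower bound for evaluating a distance at one given $\alpha$. The hard instances have cycles and an alphabet that grows with the input. The constant $\gamma$ is very small.

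**Related Work.** The distance $bd_\alpha$ combines the skewed distance of Barthe et al. [1] with the generalised Kantorovich lifting of Chatzikokolakis et al. [5]. At $\alpha=1$ it is computable in polynomial time [6]. Hardness results are known for the *true* privacy parameters of chains [8] and programs [3, 10], and for minimising the classical distance over the strategies of a decision process [12]. We know of no earlier lower bound for the choice of $\alpha$.

A single real parameter is known to make linear programming hard. Pardalos and Vavasis [14] and Matsui [13] pack a Boolean vector into one number and test it with a quadratic term, and Boveroux et al. [2] deduce NP-completeness for parametric constraint matrices. Carstensen [4] found parametric cut problems with exponentially many breakpoints, and Disser and Skutella [9] perturb an exponential flow construction by an instance of PARTITION. Section 5 draws on these ideas. Those results do not apply directly, because here the parameter can enter only through expressions $f(u)-\alpha f(v)$. Our encoding also leaves only an exponentially small margin, which Section 4 raises to a constant. Our NP upper bound follows the approach of Winkler et al. [16] to parametric decision processes.

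Sections 2 and 3 recall the setting and give the small example. Section 4 turns inequalities on graphs into chains, and Section 5 encodes PARTITION by such an inequality. Section 6 derives the theorems. The longer proofs are in the appendices.

## 2 Labelled Markov Chains and Differential Privacy

**Definition 1.** A *labelled Markov chain* (LMC) consists of a finite set $S$ of states, a label for each state, and a distribution $\mu_s$ on $S$ for each $s\in S$.

Probabilities are rational and written in binary. For a weight function $\mu$ and a real function $f$, we write $\mu(f)=\sum_u\mu(u)f(u)$.

Each state $s$ induces a measure $\Pr_s$ on infinite sequences of labels. For real $\alpha\ge1$, let
$$tv_\alpha(s,t)=\sup_E\ \max\{\Pr\nolimits_s(E)-\alpha\Pr\nolimits_t(E),\ \Pr\nolimits_t(E)-\alpha\Pr\nolimits_s(E)\},$$
where $E$ ranges over measurable sets. The pair $s,t$ is $\epsilon,\delta$-differentially private exactly when $tv_{e^\epsilon}(s,t)\le\delta$. Clearly $tv_\alpha$ is anti-monotone in $\alpha$.

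## 3 Skewed Bisimilarity Distances

Both distances are least fixed points of monotone operators. We describe them through the pre-fixed points of those operators.

**Definition 2.** Fix $\alpha\ge1$ and $d:S\times S\to[0,1]$. A function $f:S\to[0,1]$ is *$d$-admissible* if $f(u)-\alpha f(v)\le d(u,v)$ for all $u,v$. We call $d$ a *certificate* if

- $d(u,v)=1$ whenever $u,v$ have different labels, and
- $\mu_u(f)-\alpha\mu_v(f)\le d(u,v)$ whenever $u,v$ have the same label and $f$ is $d$-admissible.

The pointwise least certificate is $ld_\alpha$, and the least symmetric certificate is $bd_\alpha$.

Thus $ld_\alpha\le bd_\alpha$, and $tv_\alpha\le bd_\alpha$ by [7]. Since $ld_\alpha$ is a fixed point, each of its values on an equally labelled pair $u,v$ equals $\mu_u(f)-\alpha\mu_v(f)$ for some $ld_\alpha$-admissible $f$. Admissibility places no constraint on differently labelled pairs, so admissible functions can be built one label class at a time. They are taken to be zero wherever we do not specify them.

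### Example: Losing a Guarantee by Raising the Budget

Take eight states, with label classes $\{r,r'\}$, $\{e\}$, $\{u_0,u_1,u_2\}$ and $\{s,t\}$. The states $r,r',e$ are absorbing, and
$$\mu_{u_0}=\tfrac13r+\tfrac23e,\qquad \mu_{u_1}=\tfrac23r+\tfrac13e,\qquad \mu_{u_2}=\tfrac23r'+\tfrac13e,$$
$$\mu_s=\tfrac34u_0+\tfrac14u_2,\qquad \mu_t=u_0.$$
We claim that, for $\alpha\ge2$,
$$bd_\alpha(s,t)=ld_\alpha(s,t)=\max\Big\{0,\frac{\alpha-3}{12\alpha}\Big\}.$$
So pure privacy is certified for $\epsilon=\ln2$, but for no $\epsilon>\ln3$.

For the upper bound, let $d$ be symmetric, with the claimed value at $(s,t)$, the value $\frac13$ at $(u_2,u_0)$, zero on all other equally labelled pairs, and one elsewhere. Let $f$ be admissible. Then $\mu_{u_2}(f)-\alpha\mu_{u_0}(f)\le\frac13f(r')\le\frac13$. Writing $y=f(u_0)$, we also have
$$\mu_s(f)-\alpha\mu_t(f)\le\tfrac14\min\{\alpha^2y,\ \alpha y+\tfrac13\}+(\tfrac34-\alpha)y.$$
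The right side is largest at $y=0$ or at $y^*=1/(3\alpha(\alpha-1))$, where it equals $(\alpha-3)/(12\alpha)$. For every other equally labelled ordered pair the difference is at most zero. Hence $d$ is a certificate.

For the lower bound, let $d$ be any certificate. The function with $f(r')=1$ and $f(r)=1/\alpha$ gives $d(u_2,u_0)\ge\frac13$. Therefore $f(u_i)=\alpha^iy^*$ is admissible, and it gives $d(s,t)\ge(\alpha-3)/(12\alpha)$.

*Remark 1.* In [7], anti-monotonicity is used only to infer $bd_\alpha\le bd_1$, and that inequality remains true. For equally labelled $u,v$, take a coupling $\omega$ of $\mu_u,\mu_v$ that is optimal for $bd_1$. Every $bd_1$-admissible $f$ satisfies $\mu_u(f)-\alpha\mu_v(f)=\sum\omega_{ij}(f(i)-\alpha f(j))\le bd_1(u,v)$, so $bd_1$ is a certificate for every $\alpha$.

## 4 Tests

In the example, the path $u_0,u_1,u_2$ of pairs at distance zero lets $f$ grow by a factor $\alpha^2$. We now replace the path by a graph. Graphs are undirected, and conditions on edges apply in both orientations.

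**Definition 3.** A *test* is a bipartite graph $G$, with a fixed bipartition, and two rational distributions $\mu,\nu$ on its vertices, such that

- (T1) some automorphism of $G$ exchanges $\mu$ and $\nu$;
- (T2) of any two non-adjacent vertices on opposite sides, one has degree at most 2.

Its *imbalance* is the maximum of $\mu(B)-\nu(B)$ over connected components $B$.

**Definition 4.** Fix $\alpha\ge1$. A non-negative function $h$ on the vertices is *smooth* if $h(u)\le\alpha h(v)$ on all edges. The *excess* of a function is $\mathrm{ex}(h)=\mu(h)-\alpha\nu(h)$.

The test *passes* at $\alpha$ if $\mathrm{ex}(h)\le0$ for all smooth $h$. For $c\in(0,1)$, it *$c$-fails* at $\alpha$ if some $f$ with values in $[0,1]$ satisfies $f(u)-\alpha f(v)\le c$ on all edges and $\mathrm{ex}(f)>c$.

By scaling $f$, a test that $c$-fails also $c'$-fails for $0<c'<c$. The margin $\mathrm{ex}(f)-c$ may be arbitrarily small, and the next lemma does not depend on it.

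**Lemma 1.** From a test of imbalance at least $\iota>0$ one can construct, in polynomial time, an LMC with equally labelled states $x,y$ such that, for all $\alpha\ge1$ and $c\in(0,1)$:

(a) if the test passes at $\alpha$, then $bd_\alpha(x,y)=0$;

(b) if $\alpha\le1+\iota/2$, or the test $c$-fails at $\alpha$, then $ld_\alpha(x,y)\ge c\iota^2/192$.

The proof is in Appendix A. The states $x,y$ move according to $\mu,\nu$, and the chain feeds their distance back into the edges of $G$. When the test fails, a small distance on the edges comes back strictly larger, so it cannot be a fixed point.

## 5 Encoding PARTITION in the Skew

The NP-complete problem PARTITION [11] asks whether given non-negative integers can be signed so that they sum to zero. Call the integers $n_3,\dots,n_m$, with $m\ge3$, and put $n_1=n_2=0$. A *solution* is a vector $p\in\{\pm1\}^m$ with $\sum n_ip_i=0$. Set
$$N=1+\sum_i n_i,\qquad w=\frac{3^{-m}}{8mN^2},\qquad \beta=2w^4,\qquad \zeta=\beta N^2,$$
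$$a_1=1,\qquad a_2=\tfrac13,\qquad a_i=3^{-i}w\quad(3\le i\le m),$$
$$R_i=\sum_{j>i}a_j,\qquad T_i=4a_iR_i,\qquad \tau_i=T_i-T_{i+1}\quad(T_{m+1}=0).$$
Since $a_{i+1}\le a_i/3$ and $a_m=8mN^2w^2$, we have
$$2R_i\le a_i-a_m,\qquad 0\le\tau_i\le T_i,\qquad m\zeta=w^2a_m/4,\qquad \zeta\le2a_m^2.\tag{1}$$

The *code* of $p$ is $A(p)=\sum a_ip_i$. By (1), codes increase with the lexicographic order and are at least $2a_m$ apart. Each lies within $w/18$ of $\pm\frac23$ or $\pm\frac43$. For $p,q\in\{\pm1\}^m$ and real $z$, define
$$Q_z(p,q)=(A(p)-z)(z-A(q))-\sum_{i:\,p_i\ne q_i}(\tau_i+\zeta)+\beta\Big(\sum_in_ip_i\Big)^2,$$
and let $\Phi(z)=\max_{p,q}Q_z(p,q)$.

**Lemma 2.** (a) If $z$ is the code of a solution, then $\Phi(z)\le0$.

(b) If $z\in[0,1]$ is at distance more than $w^2$ from the code of every solution, then $\Phi(z)>(z-\frac23)^4/25$.

The proof is in Appendix B. To realise $\Phi$ by a test, we write $Q_z$ in terms of the $2m$ signs $\sigma=(p,-q)$:
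$$Q_z=C-z^2+z\sum_vb_v\sigma_v-\sum_{\{u,v\}}J_{uv}(1-\sigma_u\sigma_v).\tag{2}$$
Here $b_v$ is $a_i$ for the sign $p_i$ and $-a_i$ for the sign $-q_i$, so $\sum b_v=0$. The coefficient $J_{uv}$ is

- $a_ia_j$ for the pair $p_i,-q_j$ with $i\ne j$;
- $a_i^2-(\tau_i+\zeta)/2$ for the pair $p_i,-q_i$;
- $2\beta n_in_j$ for the pair $p_i,p_j$, and zero for the pair $-q_i,-q_j$.

By (1), the second of these is at least $a_m(a_i-a_m)$, so all $J_{uv}\ge0$. Moreover $\sum|b_v|\le3$ and $\sum J_{uv}\le3$. Evaluating at $z=0$ and $\sigma\equiv1$ gives $C=(1-R_1)^2-m\zeta+\beta(N-1)^2\in[0,1]$.

**The main component.** We build a connected graph $H$ with weights $\mu,\nu$, to be normalised later. Start with a vertex $o$, adjacent to two vertices $o^+,o^-$ and to one vertex for each of the $2m$ signs. We use two operations.

- A *load* $\lambda$ at $v$ adds $\lambda$ to both $\mu(v)$ and $\nu(v)$.
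- A *fork* of weight $\lambda$ over a set $X$ adds two vertices $X^+,X^-$, each adjacent to all of $X$, with $\mu(X^+)=\nu(X^-)=\lambda$.

For each sign $v$, add a fork of weight $b_v$ over $\{v\}$ if $b_v>0$, and a load $|b_v|$ at $v$ otherwise. For each pair of signs, add a fork of weight $2J_{uv}$ over $\{u,v\}$ and a load $J_{uv}$ at each of $u$ and $v$. Finally, with $\theta=(1-C)/2$, add a load $1+\theta$ at $o$ and set
$$\mu(o^+)=\nu(o^-)=3,\qquad \nu(o^+)=\mu(o^-)=\theta.$$
All other weights are zero, and $\mu(H)=\nu(H)\le20$. From now on, let
$$z=\frac{\alpha-1}{\alpha+1}\in[0,1),\qquad \Lambda=\frac{(\alpha+1)^2(\alpha-1)}{2\alpha}.$$

**Lemma 3.** Let $\alpha>1$. The maximum of $\mathrm{ex}(h)$ over smooth $h$ on $H$ with $h(o)=1$ is at least $\Lambda\Phi(z)$, with equality if $\alpha\le6$.

The proof is in Appendix C. Every such $h$ takes values in $[\alpha^{-2},\alpha^2]$, because all vertices are within two steps of $o$.

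**Adding imbalance.** Lemma 1 needs imbalance, and $H$ has none. We add two paths that supply it and have almost no effect on the excess near $\alpha=5$. Let
$$P(X)=(X-5)^4(5X-1)^4(1-2X)=\sum_{j=0}^9P_jX^j.$$
For $\alpha\in[4,6]$ we have $P(\alpha)\le0\le P(1/\alpha)$, and both values are $O((\alpha-5)^4)$. Also $z-\frac23=(\alpha-5)/(3\alpha+3)$. We can therefore fix a rational $\eta>0$, independent of the instance, such that $6^9\eta\sum|P_j|\le1$ and
$$\eta\big(\alpha P(1/\alpha)-P(\alpha)\big)\le\Lambda\,(z-\tfrac23)^4/25\qquad\text{for all }\alpha\in[4,6].\tag{3}$$

The first path has vertices $v_0,\dots,v_9$, with $\mu(v_j)=\mathbf 1_{j\ge1}+\eta P_j$ and $\nu(v_j)=\mathbf 1_{j\le8}$. These weights are non-negative, since $P_0>0$ and $\eta|P_j|\le1$. The second path is a copy with $\mu$ and $\nu$ exchanged.

Let $\alpha\in[4,6]$ and let $h_j=h(v_j)$ be smooth. On the first path, put $g=\sum_{j\ge1}(\alpha h_{j-1}-h_j)$. All its terms are non-negative, so $|h_j-\alpha^jh_0|\le6^8g$. Hence
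$$\mathrm{ex}(h)=-g+\eta\sum_jP_jh_j\le\eta P(\alpha)h_0\le0.\tag{4}$$
On the second path, put $g=\sum_{j\ge1}(\alpha h_j-h_{j-1})$. Then $|h_j-\alpha^{-j}h_0|\le g$, and
$$\mathrm{ex}(h)=-g-\alpha\eta\sum_jP_jh_j\le-\alpha\eta P(1/\alpha)h_0\le0.\tag{5}$$
The first inequalities in (4) and (5) are tight for $h_j=\alpha^j$ and $h_j=\alpha^{-j}$ respectively.

Let $G$ be the disjoint union of $H$ and the two paths. Divide $\mu$ and $\nu$ by their common total, which is at most 38. The graph is bipartite; one side of $H$ consists of $o$ and the fork vertices. Exchanging the superscripts $\pm$ and the two paths gives (T1). Only $o$ and the sign vertices can have degree above 2, which gives (T2). Since $P(1)=-4^8$, the imbalance is at least $\eta$.

**Lemma 4.** There is an absolute constant $c\in(0,1)$ for which this test has the following properties.

(a) It passes at $\alpha$ if $\alpha\in[4,6]$ and $z$ is the code of a solution.

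(b) It $c$-fails at $\alpha$ if $\alpha>1+\eta/2$ and $z$ is at distance more than $w^2$ from the code of every solution.

*Proof.* (a) A smooth function on $H$ is either zero or a positive multiple of one with $h(o)=1$. Apply Lemmas 2(a) and 3 on $H$, and (4) and (5) on the paths.

(b) Take the maximiser $h$ from Lemma 3. Suppose first that $\alpha\in[4,6]$, and extend $h$ by $\alpha^j$ and $\alpha^{-j}$ on the two paths. By Lemma 2(b) and (3), $\mathrm{ex}(h)>0$. The values of $h$ lie in $[6^{-9},6^9]$, so $f=6^{-9}h-6^{-18}$ has values in $[0,1]$. This $f$ shows that the test $c'$-fails for $c'=6^{-18}(\alpha-1)\ge6^{-18}$.

If $\alpha\notin[4,6]$, then $|z-\frac23|\ge\frac1{21}$. Let $f=h/\alpha^2$ on $H$ and $f=0$ on the paths. This function is smooth, with values in $[0,1]$. As $\Lambda/\alpha^2\ge(1-1/\alpha)/2\ge\eta/6$, its excess is greater than $\eta/(6\cdot38\cdot25\cdot21^4)$. Take $c$ to be the smaller of this number and $6^{-18}$. ∎

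## 6 Choosing $\alpha$

Apply Lemma 1 to the test of Section 5, with $\iota=\eta$, and put $\gamma=c\eta^2/192$. The whole construction takes polynomial time.

If there is a solution, then there is one with $p_1=1$ and $p_2=-1$, because $n_1=n_2=0$. Its code $z$ is within $w/18$ of $\frac23$. So $\alpha=(1+z)/(1-z)$ is a rational in $[4,6]$, and $bd_\alpha(x,y)=0$. If there is no solution, Lemmas 4(b) and 1(b) give $ld_\alpha(x,y)\ge\gamma$ for every $\alpha\ge1$.

To handle a general $\delta$, add states $s,t$ with a common new label, and absorbing states $e,e'$ with two further new labels. Set
$$\mu_s=\delta e+(1-\delta)\mu_x,\qquad \mu_t=\delta e'+(1-\delta)\mu_y.$$
A symmetric certificate with $d(x,y)=0$ extends to one with $d(s,t)=\delta$. Conversely, any certificate $d$ of the new chain restricts to a certificate of the old chain. The function attaining the old $ld_\alpha(x,y)$, extended by $f(e)=1$, is therefore $d$-admissible. It gives $d(s,t)\ge\delta+(1-\delta)\,ld_\alpha(x,y)$. This proves the following.

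**Theorem 1.** There is an absolute constant $\gamma>0$ such that, for every fixed rational $\delta\in[0,1)$, it is NP-hard to distinguish the following cases, given an LMC and states $s,t$:

- $bd_\alpha(s,t)\le\delta$ for some rational $\alpha\in[4,6]$;
- $ld_\alpha(s,t)\ge\delta+(1-\delta)\gamma$ for all real $\alpha\ge1$.

In particular, it is NP-hard to approximate the infimum over $\alpha$ within additive error $\gamma/3$. This applies to $bd_\alpha$, to $ld_\alpha$, and to every distance between them.

*Remark 2.* The obvious way to restore monotonicity is to use $\inf_{1\le\alpha'\le\alpha}bd_{\alpha'}$. This still bounds $tv_\alpha$ from above, and it is the largest anti-monotone function below $bd_\alpha$. By Theorem 1 it is NP-hard to approximate within $\gamma/3$, already at the single value $\alpha=6$.

Next take $m=k+2$ and all $n_i=0$. Every vector is then a solution, and $2^k$ codes lie near $\frac23$. For each such code $z$, the point $z+a_m$ precedes the next code and is at distance at least $a_m>w^2$ from all codes. Lemmas 4 and 1 give the following.

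**Theorem 2.** For every $k\ge1$ there are an LMC of size polynomial in $k$, states $s,t$, and rationals
$$4\le\alpha_1<\alpha_1'<\alpha_2<\alpha_2'<\dots<\alpha_{2^k}<\alpha'_{2^k}\le6$$
such that $bd_{\alpha_i}(s,t)=0$ and $ld_{\alpha_i'}(s,t)\ge\gamma$ for all $i$.

Finally, consider the decision problem.

> BD-BUDGET: given an LMC, states $s,t$ and a rational $\delta$, is $bd_\alpha(s,t)\le\delta$ for some real $\alpha\ge1$?

Theorem 1 gives hardness. For membership in NP we have no bound on the size of $\alpha$, so Appendix D guesses linear programming bases instead.

**Theorem 3.** BD-BUDGET is NP-complete, and remains so for every fixed rational $\delta\in[0,1)$. The same holds for $ld_\alpha$, and when a rational upper bound on $\alpha$ is part of the input.

## 7 Conclusion and Further Work

The budgets certified by a skewed bisimilarity distance can form exponentially many separate pieces, and it is NP-complete to decide whether there are any. Unless P = NP, no faster algorithm for a given $\alpha$ can yield a polynomial-time method for finding a certified budget.

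We have not optimised $\gamma$, and do not know the best additive error achievable in polynomial time. It is also open whether a constant gap persists for acyclic chains or for chains of bounded out-degree.

## A From Tests to Chains (Proof of Lemma 1)

### A.1 Construction

Form $G^+$ by attaching two new leaves $u',u''$ to each vertex $u$ of $G$. Let $\pi_1=\nu$ and $\pi_2=\mu$. Let $\pi_0$ be $\nu$ moved to the leaves $u'$, and let $\pi_3$ be $\mu$ moved to the leaves $u''$. Any two of these four distributions have disjoint supports, except possibly $\pi_1$ and $\pi_2$.

A *folding* is a map $\chi$ from the vertices of $G^+$ to $\{0,1,2,3\}$ with $|\chi(u)-\chi(v)|=1$ on every edge. It *separates* $u$ and $v$ if $|\chi(u)-\chi(v)|\ge2$.

For a side $U$ of $G^+$ and a set $Y\subseteq U$, we obtain a folding as follows. Send $Y$ to 0 and the rest of $U$ to 2. Send the neighbours of $Y$ to 1 and all remaining vertices to 3.

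Identify the vertices with distinct elements of a field $\mathbb F$ of characteristic 2 and polynomial size at least 8. Fix $\mathbb F_0\subseteq\mathbb F$ of size $|\mathbb F|/8$. List the foldings given by
$$Y=\{u\in U: e_1u+e_0\in\mathbb F_0\},$$
for both sides $U$ and all $(e_0,e_1)\in\mathbb F^2$. Append one *central* folding, which sends one side to 1 and the other to 2. Call the list $\chi_1,\dots,\chi_K$, where $K=2|\mathbb F|^2+1$.

*Claim.* Any two distinct non-adjacent vertices $u,v$ are separated by at least $K/64$ of these foldings.

For uniformly random $(e_0,e_1)$, the vertices of $U$ belong to $Y$ pairwise independently, each with probability $\frac18$. If $u,v$ lie on the same side $U$, then $u\in Y$ and $v\notin Y$ with probability $\frac7{64}$. Otherwise, by (T2), we may assume that $v$ has degree at most 4 in $G^+$, and we let $U$ be the side of $u$. With probability at least $\frac18-\frac4{64}=\frac1{16}$, the set $Y$ contains $u$ and no neighbour of $v$. In both cases at least $|\mathbb F|^2/16\ge K/64$ foldings separate the pair. This proves the claim.

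The LMC has two kinds of states, which use disjoint sets of labels.

- Each vertex $u$ of $G^+$ is labelled by its connected component. It moves to $(k,\chi_k(u))$, with $k$ uniform in $\{1,\dots,K\}$.
- Each pair $(k,i)$, with $1\le k\le K$ and $0\le i\le3$, is labelled $k$. It moves according to $\pi_i$.

Put $x=(1,2)$ and $y=(1,1)$.

### A.2 Part (a)

Let $d$ be zero on the diagonal, on the edges of $G^+$, and on the pairs $(k,i),(k,j)$ with $|i-j|=1$. Let it be one elsewhere. We check that this symmetric function is a certificate. Only the off-diagonal zeros need attention.

Let $f$ be $d$-admissible. For an edge $u,v$ we have $f(k,\chi_k(u))\le\alpha f(k,\chi_k(v))$ for all $k$, and averaging gives $\mu_u(f)\le\alpha\mu_v(f)$.

It remains to show $\pi_i(f)\le\alpha\pi_j(f)$ for $|i-j|=1$. The function $f$ is smooth on $G^+$. For $\{i,j\}=\{1,2\}$, the inequality holds by (T1) and because the test passes. For $\{0,1\}$ and $\{2,3\}$, it follows by summing over the edges to the leaves. ∎

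### A.3 Part (b)

Let $d$ be any certificate, and write $d_k(i,j)=d((k,i),(k,j))$.

If $\alpha\le1+\iota/2$, take a component $B$ of $G^+$ with $\mu(B)-\nu(B)\ge\iota$. Its indicator is admissible, so $d(x,y)\ge\iota-(\alpha-1)\ge\iota/2$, which suffices.

Now let $\alpha>1+\iota/2$, so that $1-1/\alpha\ge\iota/3$, and suppose that the test $c$-fails. Put $\xi=\iota^2/192$.

*Step 1: if $|i-j|\ge2$, then $d_k(i,j)\ge\iota$.* One of $\pi_i,\pi_j$ is a copy of $\mu$ and the other is a copy of $\nu$. By (T1), in either case some component $B$ has $\pi_i(B)-\pi_j(B)\ge\iota$. Let $f$ be 1 on the part of $B$ in the support of $\pi_i$, and $1/\alpha$ on the rest of $B$. This $f$ is admissible. The supports are disjoint, so $\pi_i(f)-\alpha\pi_j(f)=\pi_i(B)-\pi_j(B)$.

*Step 2: if $u,v$ are distinct non-adjacent vertices, then $d(u,v)\ge\xi$.* We may assume that they have the same label. For each $k$ such that $\chi_k$ separates them, set $f(k,l)=\iota\,\alpha^{-|l-\chi_k(u)|}$. By Step 1, $f$ is admissible. By the claim,
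$$\mu_u(f)-\alpha\mu_v(f)\ge\iota(1-1/\alpha)/64\ge\xi.$$

Let $\kappa$ be the minimum of $c\xi$ and all the values $d(u,v)$ on oriented edges of $G^+$. By Step 2, $d\ge\kappa$ on all pairs of distinct vertices.

*Step 3: if $|i-j|=1$, then $d_k(i,j)\ge\kappa$, and the inequality is strict if $\{i,j\}=\{1,2\}$.* For $\{0,1\}$ and $\{2,3\}$, use $\kappa$ times the indicator of the support of $\pi_i$.

For $\{1,2\}$, let $f$ witness the failure, and extend it by $f(u')=f(u'')=f(u)$. If $\kappa>0$, let $g=(\kappa/c)f$. If $\kappa=0$, let $g$ be a sufficiently small positive multiple of $f+c/(\alpha-1)$. In both cases
$$0\le g\le\xi,\qquad g(u)-\alpha g(v)\le\kappa\ \text{ on edges},\qquad \mu(g)-\alpha\nu(g)>\kappa.$$
By Step 2, $g$ is admissible, so $d_k(2,1)>\kappa$. Composing $f$ with the automorphism from (T1) gives $d_k(1,2)>\kappa$ in the same way.

*Step 4: $d(u,v)>\kappa$ on every oriented edge.* For each $k$, write $i=\chi_k(u)$, $j=\chi_k(v)$ and $\lambda_k=\min\{\iota,d_k(i,j)\}$. Let $f(k,l)$ be $\lambda_k$ if $l$ is closer to $i$ than to $j$, and zero otherwise. A pair $(l,l')$ with $f(k,l)>f(k,l')$ either equals $(i,j)$ or has $|l-l'|\ge2$. So $f$ is admissible by Step 1, and
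$$d(u,v)\ge\frac1K\sum_k\lambda_k.$$
Since $\iota>\kappa$, Step 3 gives $\lambda_k\ge\kappa$ for all $k$, with strict inequality for the central folding. This proves Step 4.

The minimum defining $\kappa$ is therefore not attained on an edge, so $\kappa=c\xi$. By Step 3, $d(x,y)>c\xi$. ∎

## B The Function $\Phi$ (Proof of Lemma 2)

**Part (a).** Let $z=A(p^*)$ for a solution $p^*$. The last term of $Q_z$ is always at most $\zeta$. We have $Q_z(p^*,p^*)=0$, and $Q_z(p,p)\le-4a_m^2+\zeta\le0$ for $p\ne p^*$.

For $p\ne q$, let $D=\{j:p_j\ne q_j\}$ and $i=\min D$. It suffices to show
$$(A(p)-z)(z-A(q))\le\sum_{j\in D}\tau_j.$$
This is clear unless $z$ lies between $A(p)$ and $A(q)$. In that case $p^*$ agrees with one of $p,q$ in the first $i$ coordinates, so $z$ is at some distance $\rho\le2R_i$ from that code.

Put $r=\sum_{j>i,\,j\notin D}a_j$ and $\lambda=a_i+R_i-r$. Then $|A(p)-A(q)|\le2\lambda$ and $\lambda\ge a_i\ge2R_i$. The product is therefore at most
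$$\rho(2\lambda-\rho)\le2R_i(2\lambda-2R_i)=T_i-4R_ir.$$
Finally, $T_i=\sum_{j\ge i}\tau_j$, and $\tau_j\le4a_jR_i$ for $j>i$. Hence $T_i-4R_ir\le\sum_{j\in D}\tau_j$.

**Part (b).** Let $A(p)$ be a code nearest to $z$, at distance $\rho$. If $\rho\le w^2$, then $p$ is not a solution, so $\Phi(z)\ge Q_z(p,p)\ge\beta-\rho^2\ge w^4$.

If $\rho>w^2$, then $z$ lies between two consecutive codes, since the extreme codes lie outside $[-1,1]$. The two vectors share a prefix of some length $i-1$, and their codes are $z_0\pm(a_i-R_i)$, where $z_0$ is the contribution of that prefix. Now let $p$ be the prefix followed by $+1$s, and $q$ the prefix followed by $-1$s. Using $|z-z_0|=a_i-R_i-\rho$ and (1), we obtain
$$\begin{aligned}\Phi(z)&\ge(a_i+R_i)^2-(z-z_0)^2-T_i-m\zeta\\&=(a_i-R_i)^2-(z-z_0)^2-m\zeta\\&\ge\rho a_i/2-w^2a_m/4\ \ge\ \rho a_i/4.\end{aligned}\tag{6}$$
This is again at least $w^4$. So the statement holds when $|z-\frac23|\le w$.

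Suppose that $|z-\frac23|>w$. Among $\pm\frac23$ and $\pm\frac43$, the point $\frac23$ is nearest to $z\in[0,1]$. Hence $\rho\ge|z-\frac23|/2>w/2>w^2$, and (6) applies. As $a_i\ge\rho>w/2$, we must have $i\le2$. Therefore $\Phi(z)\ge|z-\frac23|/24>(z-\frac23)^4/25$. ∎

## C The Main Component (Proof of Lemma 3)

Since $h(o)=1$, the values of $h$ at $o^\pm$ and at the sign vertices range over $[1/\alpha,\alpha]$.

The vertices $o,o^+,o^-$ contribute
$$(3-\alpha\theta)h(o^+)+(\theta-3\alpha)h(o^-)-(1+\theta)(\alpha-1)$$
to the excess. The choice $h(o^\pm)=\alpha^{\pm1}$ is always allowed. It is optimal for $\alpha\le6$, because $\theta\le\frac12$. Since $\Lambda(1-z^2)=2(\alpha-1)$, its value is
$$2(\alpha-1)-2\theta\Lambda=\Lambda(C-z^2).\tag{7}$$

Now fix the values at the sign vertices. A load $\lambda$ at $v$ contributes $-\lambda(\alpha-1)h(v)$. A fork of weight $\lambda$ over $X$ contributes at most $\lambda(\alpha\min_Xh-\max_Xh)$. This is attained by $h(X^+)=\alpha\min_Xh$ and $h(X^-)=\alpha^{-1}\max_Xh$, which is a smooth choice because $\max_Xh\le\alpha^2\min_Xh$. Summing, the largest contribution of the sign and fork vertices is
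$$\psi(h)=(\alpha-1)\sum_vb_vh(v)-(\alpha+1)\sum_{\{u,v\}}J_{uv}\,|h(u)-h(v)|.$$

Choose a threshold uniformly in $[1/\alpha,\alpha]$. Round each $h(v)$ to $\alpha$ if it exceeds the threshold, and to $1/\alpha$ otherwise. This preserves every $h(v)$ and every $|h(u)-h(v)|$ in expectation. So $\psi$ attains its maximum at some $h(v)=\alpha^{\sigma_v}$ with $\sigma\in\{\pm1\}^{2m}$. For such $h$, the identities $\sum b_v=0$ and $\Lambda=(\alpha+1)(\alpha-\alpha^{-1})/2$ give
$$\psi(h)=\Lambda\Big(z\sum_vb_v\sigma_v-\sum_{\{u,v\}}J_{uv}(1-\sigma_u\sigma_v)\Big).$$
Adding (7) gives $\Lambda Q_z$, by (2). Maximising over $\sigma$ proves the lemma. ∎

## D Membership in NP (Proof of Theorem 3)

For equally labelled $u,v$, let $\Omega_{uv}(\alpha)$ be the polyhedron of non-negative $(\omega,\lambda)\in\mathbb R^{S\times S}\times\mathbb R^S$ satisfying
$$\sum_j\omega_{ij}-\alpha\sum_j\omega_{ji}+\lambda_i\ge\mu_u(i)-\alpha\mu_v(i)\qquad(i\in S).$$
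By linear programming duality, as in [7], the certificate condition for $(u,v)$ holds if and only if some point of $\Omega_{uv}(\alpha)$ satisfies
$$\sum_{i,j}\omega_{ij}\,d(i,j)+\sum_i\lambda_i\le d(u,v).\tag{8}$$
The polyhedron lies in the non-negative orthant, so this point can be taken to be a vertex.

Suppose that $bd_\alpha(s,t)\le\delta$, and fix such a vertex for each pair, with $d=bd_\alpha$. Consider the symmetric $d\in[0,1]^{S\times S}$ that equal 1 on differently labelled pairs, satisfy $d(s,t)\le\delta$, and satisfy (8) for the fixed vertices. They form a non-empty polytope. Choose a vertex of it too.

Each chosen vertex is the unique solution of a square subsystem of tight constraints. The NP witness lists these subsystems.

The verifier treats $\alpha$ as an indeterminate. By Cramer's rule, it expresses first the vertices of the $\Omega_{uv}$ and then $d$ as rational functions of $\alpha$. There are only two rounds of determinants, so degrees and coefficient sizes stay polynomial, and the functions can be computed in polynomial time by interpolation.

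The verifier accepts if some real $\alpha\ge1$, within the given bound if there is one, makes the determinants of all the subsystems non-zero and satisfies all the constraints. This is an existential sentence about polynomials in one real variable, which is decidable in polynomial time [15].

The witness described above is accepted. Conversely, acceptance yields an $\alpha$ and a symmetric certificate with $d(s,t)\le\delta$. For $ld_\alpha$, omit the symmetry constraints. ∎
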